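# Tick Sketches: Frequency Queries in Exact Sliding Windows, with Upper and Lower Bounds from the Frequency Profile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sliding sketch of Gou et al. bounds the error of a frequency query only against a stretched window, with an additive term proportional to the number of items. The standard algorithms for exact windows avoid the stretch, but their errors still scale with a norm of the frequency vector $f$. This paper replaces the norm by

$$\Psi_p(f,F,\Delta)=\sum_y\min\Big\{\Big(\frac{f_y}{\Delta}\Big)^p,\ \frac{f_y}{\Delta},\ \max\Big(\frac F\Delta,1\Big)\Big\},\qquad p\in\{1,2\}.$$

For windows of at most $N$ unit arrivals, the proposed Tick sketch uses $O(km\log m\log N)$ words and $O(k)$ amortized update time. If the stream and the query $x$ are independent of its hash functions and $\Psi_p(f,f_x,\Delta)\le m$, its error on the exact window is at most $9\Delta$ with probability at least $1-e^{-k}$. The version with $p=1$ never under-estimates, and its accuracy can also be reached deterministically.

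For the converse, take count-based windows in which the sorted frequencies, apart from one padding item, are bounded by an arbitrary profile $g$ that fits in the window. Suppose queried items have frequency at most $F$, where $15\le15\Delta\le F\le\max g$. Then error $\Delta$ needs $\Omega(\Psi_2(g,F,\Delta))$ bits, and $\Omega(\Psi_1(g,F,\Delta))$ bits without under-estimation. Both bounds are tight up to the word size.

## KEYWORDS

sliding window, frequency estimation, tail bound, space lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivations

Sketches work well on real streams largely because the streams are skewed. Over a whole stream, the errors of the CM sketch [2], the Count sketch [3] and the Misra–Gries summary [4, 5] depend only on the tail of the frequency vector. A very frequent item costs only a constant number of counters per row.

In a sliding window, the summary must also remember when a frequent item arrived. This raises a basic question: given the shape of the frequency vector, how much memory does a frequency query in a sliding window need?

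### 1.2 Prior Art and Their Limitations

The starting point is the accuracy theorem for the Sliding CM sketch [1, Theorems 6 and 7]. With $k$ segments of $m$ buckets and $d$ counters per bucket, it gives

$$f_x\le\hat f_x\le f'_x+eN'/m\quad\text{with probability at least }1-e^{-k}.\tag{1}$$

Here $f'_x$ and $N'$ are the frequency of $x$ and the number of items in a window stretched by the factor $1+\frac1{d-1}$. A smaller stretch is available at lower confidence.

This bound has two weaknesses. First, the stretch, which comes from what [1] calls jet lag, can add about $N/(d-1)$ to the error. Second, the term $N'/m$ gains nothing from skew.

The first weakness has known remedies. Lee and Ting [6] and WCSS [7] reach error $\epsilon N$ on exact count-based windows with $O(1/\epsilon)$ words. The ECM sketch [8] reaches error $\epsilon\|f\|_1$ on time-based windows as well. For $0<s\le2$, Braverman et al. [9] and Feng, Swartworth and Woodruff [10] find the items above $\epsilon\|f\|_s$, the latter in $\tilde O(\epsilon^{-s}\log^2N)$ bits. All of these guarantees are stated through one norm, so they can be far from optimal on a given profile.

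### 1.3 Proposed Solution

A bucket of the Sliding sketch ages when a scanning pointer reaches it. A bucket of the **Tick sketch** instead records a *tick* when its counter has moved by a fixed distance. All buckets of a row share one log of ticks for each distance, so memory goes to the counters that move.

Two facts drive the analysis. With random signs, light items cancel, and the expected number of ticks they cause is governed by their *squared* frequencies. Heavy items cause a number of ticks *linear* in their frequencies, and a harmonic pruning rule stops them from crowding lighter items out of the log.

### 1.4 Key Contribution

1) Theorem 1 strengthens (1). It has no jet lag, and its error is governed by $\Psi_p$. On count-based windows, its basic version uses the same $O(kdm)$ words as (1). On some profiles it needs polynomially less memory than every norm guarantee above (Section 7).

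2) Theorem 2 gives a deterministic summary of $O(m\log m\log N)$ words with error at most $\frac8m\sum_y\min(f_y,f_x)$.

3) Theorem 3 shows, under the conditions in the abstract, that $\Psi_p$ determines the memory for every profile up to the word size.

4) Theorem 4 shows that the factor $\log m\log N$, paid for not knowing the profile, is necessary when $m\ge320$ and $N\ge m^4$.

No improvement is claimed for the Bloom filter bounds of [1].

## 2 RELATED WORK

### 2.1 Data Structures

Recording the times at which a count crosses multiples of a threshold is an established technique. It appears in waves [11] and in [6, 7]. Persistent sketches [12, 13] checkpoint individual sketch counters.

Lemma 3 below combines the chaining argument of BPTree [14] with jump counting in the spirit of Lépingle's martingale inequality [15]. The deterministic variant uses Misra–Gries cancellation, and its analysis adapts the tail argument of Berinde et al. [5].

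Some tail bounds for windows follow from earlier tools. Hashing items into $\ell_1$ window summaries gives a randomized $\ell_1$ tail bound. The low-rank sketches of [16] give residual guarantees, with quadratic dependence on the accuracy. For $p=1$, the main new points here are therefore the deterministic bound and the lower bounds.

### 2.2 Lower Bounds

Theorem 3 builds on the information complexity of multiparty disjointness [17, 18]. Its one-sided case borrows the "mostly disjoint" idea of [19]; see also [20] for norm lower bounds without under-estimation. Braverman and Zamir [21] combine instances with different numbers of players in one stream, as is done here. Theorem 4 uses the geometric phases of [22, 9].

## 3 PROBLEM DEFINITION

**Definition 1 (Stream and window).** A stream is a sequence of items with nondecreasing time stamps. At time $T$, the window of length $W$ consists of the items with stamps larger than $T-W$. It is *count-based* if the $i$-th item has stamp $i$. Every queried window holds at most $N$ items.

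**Definition 2 (Frequency query).** Let $f_y$ be the number of occurrences of $y$ in the window. A query for $x$ returns an estimate $\hat f_x$, whose error is $|\hat f_x-f_x|$.

**Definition 3 (Profile cost).** Let $\Delta>0$ and $F\in[0,\infty]$. An item is *light* if $f_y\le\Delta$, and *heavy* otherwise. The cost from the abstract equals

$$\Psi_p(f,F,\Delta)=\sum_{y\text{ light}}\Big(\frac{f_y}\Delta\Big)^p+\sum_{y\text{ heavy}}\frac{\min\{f_y,\max(F,\Delta)\}}\Delta .$$

A word holds an item, a time stamp or a count. It has $O(\log N)$ bits when these are polynomial in $N$. Logarithms are binary, and $H_2$ is the binary entropy.

**Table 1: Parameters**

| Symbol | Meaning |
|---|---|
| $m\ge2$ | integer accuracy parameter |
| $k$ | number of independent rows |
| $w=128m$ | buckets per row |
| $B=5\cdot10^5m$ | log budget |
| $\lambda_0,2\lambda_0,\dots,2^{d-1}\lambda_0$ | the $d$ scales, with $\lambda_0$ a positive integer |

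## 4 TICK SKETCHES: BASIC VERSION

**Data Structure:** Each row has a hash function $h$ into $w$ buckets, with collision probability at most $1/w$. It also has signs $\sigma(y)$. For $p=1$, all signs are $+1$, as in the CM sketch. For $p=2$, they are uniform, 4-wise independent and independent of $h$, as in the Count sketch.

Bucket $b$ has a counter $X_b$. For each scale $\lambda$ it also has a *mark* $\mu_{b,\lambda}$ and a *horizon*. Counters and marks start at $0$, and horizons at $-\infty$. Each row has one log per scale.

**Update Operation:** When $y$ arrives, each row adds $\sigma(y)$ to $X_b$, where $b=h(y)$. At every scale with $|X_b-\mu_{b,\lambda}|=\lambda$, the bucket *ticks*. This appends $b$, the time stamp and the old mark to the log of that scale, and sets $\mu_{b,\lambda}=X_b$.

**Pruning Operation (FIFO rule):** When a log reaches $2B$ ticks, it keeps the newest $B$. The horizon of a bucket at a scale is the stamp of its newest deleted tick at that scale.

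**Query Operation:** A *window tick* is a tick caused by an item of the window. A scale is *complete* for $b$ if none of the window ticks of $b$ at that scale has been deleted. The horizon shows whether this is so.

To query $x$, each row takes the smallest scale $\lambda$ that is complete for $b=h(x)$. Let $R$ be the current mark minus the old mark in the oldest window tick of $b$. If there is no such tick, let $R=0$. The row reports

- $R+\lambda-1$ if $p=1$;
- $\sigma(x)R$ if $p=2$.

A row with no complete scale reports $+\infty$. The answer is the minimum of the reports for $p=1$, and their median for $p=2$. The window length may be chosen at query time.

## 5 TICK SKETCH OPTIMIZATIONS

### 5.1 More pruning rules

Under the FIFO rule, one very frequent item can fill a log. To prevent this, say that a tick has *rank* $j$ if it is the $j$-th newest tick of its bucket in the log. Ranks are computed just before pruning.

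**Cap($q$) rule:** Keep the newest $B$ ticks among those of rank at most $q$. FIFO is Cap($\infty$).

**Harmonic rule:** For every $j\ge1$, keep the newest $\lfloor B/j\rfloor$ ticks of rank $j$.

The *capacity* of a log is $B$ under the first rule, and $\sum_j\lfloor B/j\rfloor=O(m\log m)$ under the second. A log is pruned when it reaches twice its capacity.

### 5.2 A deterministic variant

Here each item is its own bucket, and there are no counters, marks or horizons. The scales are $1,2,4,\dots$, up to the first one that is at least $N/m$. A tick stores its item and stamp, and logs follow the harmonic rule. Every scale $\lambda$ except the largest has a set $U_\lambda$ of unpaired items, initially empty.

**Update Operation:** An arrival of $y$ is a tick of $y$ at scale $1$. When $y$ ticks at a scale $\lambda$ other than the largest, there are two cases.

- If $y\in U_\lambda$, remove it, and let $y$ tick at scale $2\lambda$.
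- Otherwise insert $y$ into $U_\lambda$. If now $|U_\lambda|=2m$, empty the set. This is called a *flush*.

**Query Operation:** If the log of scale $\lambda$ holds $J'_\lambda$ window ticks of $x$, return
$$\hat f_x=\max_\lambda\big(\lambda J'_\lambda-(\lambda-1)\big).$$

## 6 MATHEMATICAL ANALYSIS

### 6.1 Analysis of memory and time cost

The randomized sketch takes $O(kdm)$ words under a Cap rule, and $O(kdm\log m)$ words under the harmonic rule.

The mark $\mu_{b,\lambda}$ is always the multiple of $\lambda$ that $X_b$ visited last. Hence a tick at scale $2\lambda$ is accompanied by a tick at scale $\lambda$, and an update can stop at the first scale that does not tick. Each tick at scale $\lambda$ uses up at least $\lambda$ arrivals in its bucket, so $n$ arrivals cause at most $2n$ ticks per row. Pruning takes one pass and removes at least half of the log. The amortized update time is thus $O(k)$.

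If the logged ticks of each bucket are also kept in a resizable array, binary search answers a query in $O(k(d+\log m))$ time.

By the same counting, the deterministic variant takes $O(m\log m\log N)$ words and $O(1)$ amortized dictionary operations per arrival.

### 6.2 Analysis of the ticks

Fix a window, a row and a scale $\lambda$. Let $J_b$ be the number of window ticks of bucket $b$, including deleted ones. Let
$$V=\sum_{y:\,h(y)=h(x)}\sigma(x)\sigma(y)f_y .$$
This is what an ordinary sketch row would report if it saw exactly the window.

**Lemma 1.** *If the row answers at scale $\lambda$, its report is within $2(\lambda-1)$ of $V$. For $p=1$, the report is at least $V\ge f_x$.*

*Proof.* By completeness, $R$ is the change of the mark over the window. The change of the counter is $\sigma(x)V$. At both ends of the window, the counter minus the mark lies in $[-(\lambda-1),\lambda-1]$, which settles $p=2$. For $p=1$ it lies in $[0,\lambda-1]$, so $|R-V|\le\lambda-1$. □

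**Lemma 2.** *Let $q\in[1,\infty]$. If $J_b\le q$ and $\sum_{b'}\min(J_{b'},q)\le B$, then the scale is complete for $b$, both under Cap($q$) and under the harmonic rule.*

*Proof.* Suppose a window tick of $b$ is deleted while it has rank $j$. Every newer tick is also a window tick, so $j\le J_b\le q$.

Under Cap($q$), the log then held at least $B+1$ window ticks of rank at most $q$. At most $\min(J_{b'},q)$ of them belong to bucket $b'$, which contradicts the hypothesis.

Under the harmonic rule, at least $\lfloor B/j\rfloor+1$ buckets had a window tick of rank $j$. Each of them has $J_{b'}\ge j$. So $\sum_{b'}\min(J_{b'},q)\ge j(\lfloor B/j\rfloor+1)>B$, again a contradiction. □

**Lemma 3.** *Fix a sequence of arrivals with frequency vector $v$. Let $K$ be the largest number of disjoint runs of consecutive arrivals such that the signs in each run sum to at least $\Delta$ in absolute value. Then*
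$$\mathbb EK\le C_0\sum_y(v_y/\Delta)^p,\qquad C_0=1156.$$

*Proof.* For $p=1$, each run has at least $\Delta$ arrivals. Now let $p=2$ and $v\ne0$.

Divide the frequency vectors of the prefixes by $\Delta$, and join consecutive ones by line segments. The norm increases strictly along this path. So the path can be written as $z(u)$ with $\|z(u)\|_2^2=u$, for $0\le u\le\Gamma=\|v\|_2^2/\Delta^2$. Put $Z(u)=\langle\sigma,z(u)\rangle$, a continuous function of $u$.

For $u<u'$, the vectors $z(u)$ and $z(u')-z(u)$ are nonnegative. Hence $\|z(u')-z(u)\|_2^2\le u'-u$, and 4-wise independence gives
$$\mathbb E\,(Z(u')-Z(u))^4\le3(u'-u)^2 .$$

Take an interval $I$ of length $a$. Let $G_j$ be the largest absolute increment of $Z$ over the $2^j$ equal parts of $I$. Then $\mathbb EG_j^4\le3a^22^{-j}$. By binary expansion and continuity, the oscillation $\operatorname{osc}(I)=\max_IZ-\min_IZ$ is at most $2\sum_{j\ge0}G_j$. Minkowski's inequality yields
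$$(\mathbb E\operatorname{osc}(I)^4)^{1/4}\le\frac{2\cdot3^{1/4}}{1-2^{-1/4}}\sqrt a\le17\sqrt a .$$
Therefore $\Pr[\operatorname{osc}(I)\ge1]\le(289a)^2$.

The $K$ runs give subintervals of $[0,\Gamma]$ with disjoint interiors, on each of which $Z$ changes by at least $1$. Charge each one to the smallest dyadic subinterval $I$ of $[0,\Gamma]$ that contains it. Then $\operatorname{osc}(I)\ge1$. The midpoint of $I$ lies in the interior of the run's interval, so no $I$ is charged twice. With $c=289\Gamma$,
$$\mathbb EK\le\sum_{j\ge0}2^j\min(1,c^24^{-j})\le2c+2c=1156\,\Gamma.\qquad\square$$

**Lemma 4.** *Let $f_x\le F\le\infty$ and $\Psi_p(f,F,\Delta)\le m$. Put $q=C_1\max(F/\Delta,1)$, where $C_1=3\cdot10^5$. With probability at least $31/32$, both of the following hold:*

*(a) $|V-f_x|\le\Delta$;*

*(b) at every scale $\lambda\ge2\Delta$, we have $J_{h(x)}\le q$ and $\sum_b\min(J_b,q)\le B$.*

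*Proof.* Let $H_b$ be the total frequency of the heavy items in bucket $b$. Let $K_b$ be the quantity of Lemma 3 for the window arrivals of light items in $b$.

Between two consecutive window ticks at a scale $\lambda\ge2\Delta$, the counter moves by $\lambda$. So either at least $\Delta$ heavy arrivals occur, or the light signs sum to at least $\Delta$ in absolute value. Thus
$$J_b\le1+H_b/\Delta+K_b.\tag{2}$$

By Markov's inequality, each of the following events fails with probability at most $1/128$.

1. No heavy item other than $x$ is in bucket $h(x)$. Indeed, each heavy item adds at least $1$ to $\Psi_p$, so there are at most $m$ of them.
2. The light items other than $x$ contribute at most $\Delta$ to $V$ in absolute value. The $p$-th moment of their contribution is at most $m\Delta^p/w$.
3. $\sum_bK_b\le128C_0m$. Lemma 3, applied conditionally on $h$, bounds the mean by $C_0m$.
4. $K_{h(x)}\le256C_0$. Here the mean is at most $C_0(1+m/w)$, where the $1$ covers the case that $x$ is light.

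Assume all four events. The first two give (a). Events 1 and 4, together with (2), give
$$J_{h(x)}\le1+F/\Delta+256C_0\le q .$$
Finally, by (2), event 3 and the subadditivity of $\min(\cdot,q)$,
$$\sum_b\min(J_b,q)\le w+\sum_bK_b+\sum_{y\text{ heavy}}\min\Big(\frac{f_y}\Delta,q\Big)\le(128+128C_0+C_1)m\le B.\qquad\square$$

### 6.3 Analysis of the Accuracy

#### 6.3.1 Accuracy of the randomized sketch

**Theorem 1.** *Let the largest scale be at least $N/m$. Fix a stream, a window and an item $x$ independently of the hash functions and signs. Let $\Delta>0$ satisfy*

- *$\Psi_p(f,\infty,\Delta)\le m$, if the FIFO rule is used;*
- *$\Psi_p(f,f_x,\Delta)\le m$, if the harmonic rule is used.*

*Then*
$$\Pr\big[\,|\hat f_x-f_x|\le9\Delta+2(\lambda_0-1)\,\big]\ge1-e^{-k}.$$
*For $p=1$, the inequality $\hat f_x\ge f_x$ always holds.*

*Proof.* Apply Lemma 4 with $F=\infty$ or $F=f_x$, respectively. Call a row *good* if (a) and (b) hold in it.

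If some scale is at least $2\Delta$, let $\lambda$ be the smallest such scale. In a good row it is complete for $h(x)$, by Lemma 2.

Otherwise let $\lambda$ be the largest scale. Consecutive ticks of a bucket are at least $\lambda$ of its arrivals apart, so $\sum_bJ_b\le w+N/\lambda\le B$. By Lemma 2 with $q=\infty$, this scale is complete.

In both cases, $\lambda=\lambda_0$ or $\lambda<4\Delta$. A good row answers at a scale no larger than $\lambda$. By (a) and Lemma 1, its error is at most
$$\Delta+2(\lambda-1)\le9\Delta+2(\lambda_0-1).$$

For $p=1$, no row under-estimates, so the minimum fails only if every row is bad. This has probability at most $32^{-k}$. For $p=2$, the median fails only if at least half of the rows are bad. This has probability at most $2^k32^{-k/2}\le e^{-k}$. □

The sketch does not know $\Delta$, so the theorem applies with the best admissible value. Two settings are of particular interest.

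*Same memory as (1).* For count-based windows and any $d\ge1$, take FIFO and $\lambda_0=\lceil2^{1-d}N/m\rceil$. With $O(kdm)$ words, the error bound on the exact window is $9\Delta+2^{2-d}N/m$. The choice $\Delta=N/m$ is always admissible.

*All scales.* With $\lambda_0=1$ and $d=O(\log N)$, the error bound is $9\Delta$ for both kinds of window.

**Corollary 1.** *In Theorem 1, let $\lambda_0=1$. Let $f_{-j}$ be $f$ without its $j$ largest entries. Under the harmonic rule, with probability at least $1-e^{-k}$,*
$$|\hat f_x-f_x|\le18\min_{0\le j\le m/2}\Big(\frac{jf_x}m+\frac{\|f_{-j}\|_p}{m^{1/p}}\Big).$$
*Under the FIFO rule with $p=2$, the error is at most $9\min_{1\le s\le2}\|f\|_s/m^{1/s}$ with the same probability.*

*Proof.* For the first bound, use
$$\Psi_p(f,f_x,\Delta)\le j\max(f_x/\Delta,1)+\|f_{-j}\|_p^p/\Delta^p .$$
If $\Delta$ is at least twice the minimized expression, each of the two terms is at most $m/2$. For the second bound, use $\min(z,z^2)\le z^s$. If a bound equals zero, take any $\Delta<1/9$ and note that good rows report integers. □

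#### 6.3.2 Accuracy of the deterministic variant

**Theorem 2.** *For every stream, window and item $x$, the deterministic variant satisfies*
$$f_x-\frac8m\sum_y\min(f_y,f_x)\le\hat f_x\le f_x .$$

*Proof.* Fix a scale $\lambda$. Let $u_y$ and $u'_y$ be the values of $\sum_{\nu<\lambda}\nu\,\mathbf 1[y\in U_\nu]$ at the start and the end of the window. They lie in $[0,\lambda-1]$, and $\sum_yu_y\le2m\lambda$.

Give weight $\nu$ to each flush that occurs during the window at a scale $\nu<\lambda$. Let $D$ be the total weight of these flushes, and $L_y$ the weight of those that remove $y$. Counting the occurrences of $y$ gives
$$u_y+f_y=\lambda J_y+L_y+u'_y.\tag{3}$$
Hence $\lambda J_x-(\lambda-1)\le f_x$ at every scale, which proves the upper bound.

For the lower bound, put $\Delta=\frac1m\sum_y\min(f_y,f_x)$. Since $\hat f_x\ge0$, we may assume $0<\Delta<f_x$.

Each flush removes $2m$ distinct items, so $\sum_yL_y=2mD$ and $L_y\le D$. With (3), this gives $L_y\le\min(f_y,D)+u_y$. If $D\ge\Delta$, then
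$$2mD\le\frac D\Delta\sum_y\min(f_y,\Delta)+2m\lambda\le mD+2m\lambda .$$
So in every case $D\le\max(\Delta,2\lambda)$.

Choose $\lambda$ as the smallest scale that is at least $\Delta$, if there is one, and put $q=2f_x/\Delta$. By (3), $J_x\le q$ and
$$\sum_y\min(J_y,q)\le\sum_y\frac{u_y}\lambda+\frac2\Delta\sum_y\min(f_y,f_x)\le4m .$$
If there is no such scale, choose the largest one and $q=\infty$. Then $\sum_yJ_y\le2m+N/\lambda\le3m$.

In both cases, Lemma 2 shows that all window ticks of $x$ at scale $\lambda$ are stored. By (3),
$$\hat f_x\ge f_x-D-2(\lambda-1).$$
If $\lambda=1$, then $D=0$ and the answer is exact. Otherwise $\lambda<2\Delta$, and the loss is at most $8\Delta$. □

This also answers heavy hitter queries. Let $\theta>0$ and $0<\gamma<1$, and suppose $m\ge\frac8\gamma\sum_y\min(f_y/\theta,1)$. The logged items with $\hat f_x\ge(1-\gamma)\theta$ then include every item of frequency at least $\theta$, and no item of frequency below $(1-\gamma)\theta$.

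### 6.4 Analysis of the Optimality

In this section, windows are count-based and have length $N$. Before $N$ items have arrived, the window is the whole stream. An algorithm keeps $S$ bits between arrivals and has free access to random bits. A free clock could lower the bounds by only $O(\log N)$ bits, because all streams below have length at most $2N$.

#### 6.4.1 Every profile

Let $g_1\ge\dots\ge g_n\ge1$ be integers with $\sum_rg_r\le N$. The universe consists of $1,\dots,n$ and a padding item $\bot$. A query for $x\ne\bot$ is *admissible* if $f_x\le F$ and, for every $r$, the $r$-th largest of $f_1,\dots,f_n$ is at most $g_r$.

**Theorem 3.** *Let $\Delta\ge1$ and $15\Delta\le F\le g_1$. Suppose an algorithm answers each admissible query with error at most $\Delta$ with probability at least $9/10$.*

*(i) Then $S=\Omega(\Psi_2(g,F,\Delta))$.*

*(ii) Suppose also that its answer to an admissible query is never below $f_x-\Delta$. This holds if it is deterministic or never under-estimates. Then $S=\Omega(\Psi_1(g,F,\Delta))$.*

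*Conversely, Tick sketches meet these requirements with $O(\Psi_2(g,F,\Delta))$ and $O(\Psi_1(g,F,\Delta))$ words, respectively. All constants are absolute.*

The proof uses the following standard fact [17]. If $\beta$ is a uniform bit and $Y$ has law $P^\beta$, then
$$I(Y;\beta)\ge1-\sum_a\sqrt{P^0(a)P^1(a)}.\tag{4}$$

*Proof.* Let $p=2$ in case (i) and $p=1$ in case (ii). Write $\Psi=\Psi_p(g,F,\Delta)$.

**Upper bound.** The padding item costs at most $F/\Delta\le\Psi$. So with $\Delta'=\Delta/5$, an admissible query has $\Psi_p(f,F,\Delta')\le50\Psi$. Use one row with $m=\lceil50\Psi\rceil$, the single scale $\lceil2\Delta'\rceil$ and the rule Cap($C_1F/\Delta'$). By Lemmas 1, 2 and 4, the error is at most $5\Delta'=\Delta$ with probability at least $31/32$. For $p=1$, the row never under-estimates.

For the lower bounds, put $A=\lfloor4\Delta\rfloor+1$, so that $4\Delta<A\le5\Delta$. Call $y$ *large* if $g_y\ge A$, and *small* otherwise. Since
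$$\Psi\le\sum_{y\text{ large}}\frac{\min(g_y,F)}\Delta+\sum_{y\text{ small}}\Big(\frac{g_y}\Delta\Big)^p,$$
it suffices to show that each sum is $O(S)$.

**Large items.** Give each large $y$ exactly $\lfloor\min(g_y,F)/A\rfloor\ge\min(g_y,F)/(10\Delta)$ blocks. According to an independent uniform bit, each block consists of $A$ copies of $y$ or $A$ copies of $\bot$. Feed all blocks to the algorithm. Their total length is at most $N$.

From the resulting state, append copies of $\bot$. Query $y$ when the window starts just before one of its blocks, and again when it starts just after that block. Both queries are admissible. The true answers differ by $0$ or by $A>4\Delta$, so the bit is recovered with probability at least $4/5$. By independence and Fano's inequality, $S$ is at least $1-H_2(1/5)$ times the number of blocks.

**Small items: the streams.** For small $y$, put $t_y=\lceil2A/g_y\rceil$. Then
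$$2A\le t_yg_y<3A\le15\Delta\le F\le g_1.\tag{5}$$
For $0\le j<t_y$, block $(y,j)$ consists of $g_y$ copies of $y$ and is scheduled at *moment* $j/t_y$. Each block is either present or omitted. Present blocks are fed in order of moment, with ties broken by $y$.

Suppose one small item $y$ has any set of its blocks present, and every other small item has at most one. Then the final query for $y$ is admissible: item $1$ is large and absent, and by (5) the item $y$ can take its place in the profile. The whole stream also fits in the window.

Choose independently a uniform $\pi_y\in\{0,\dots,t_y-1\}$ and a uniform bit $\beta_y$ for each small $y$. Block $(y,\pi_y)$ is present if $\beta_y=1$, and all other blocks are omitted. Let $\rho$ contain all coins of the algorithm, with separate fresh coins assigned to each block and to the query. For $\tau\in[0,1)$, let $M_\tau$ be the state after all moments up to and including $\tau$.

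Given $\pi$, order the items as their blocks $(y,\pi_y)$ are scheduled. Let $\beta_{\prec y}$ be the bits of the items before $y$, and put
$$c_y(\tau)=I(M_\tau;\beta_y\mid\beta_{\prec y},\pi,\rho).$$
The chain rule gives $\sum_yc_y(\tau)\le S$ for every $\tau$. We will show that
$$\int_0^1c_y(\tau)\,d\tau\ge\frac1{400\,t_y^{\,p}}.\tag{6}$$
Since $t_y<15\Delta/g_y$, summing (6) over $y$ completes the proof.

**Small items: reduction to a Markov chain.** Fix $y$ and $\theta\in[0,1)$, and write $t=t_y$. Let $Y_j=M_{(j+\theta)/t}$ for $0\le j<t$, and let $Y_{-1}$ be the initial state. The only block of $y$ between $Y_{j-1}$ and $Y_j$ is $(y,j)$.

Condition on $\omega=(\rho,(\pi_{y'})_{y'\ne y})$. Prescribe the present blocks of $y$ by a vector $z\in\{0,1\}^t$, and leave the other bits random. Each of those bits is used in only one step. Hence $(Y_j)$ is a Markov chain whose $j$-th transition kernel $P_j^{z_j}$ depends on $z$ only through $z_j$. Given $\omega$ and the chain, the law of the final answer for $y$ does not depend on $z$.

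From now on, expectations are over $\omega$ and the chain with $z=0$. Define
$$\kappa_j=1-\sum_a\sqrt{P_j^0(Y_{j-1},a)P_j^1(Y_{j-1},a)},\qquad\eta(\theta)=\sum_j\mathbb E\kappa_j .$$

Given $\omega$ and $\pi_y=j$, the state $Y_{j-1}$ is a function of $\beta_{\prec y}$ and has the same law as under $z=0$. Also, $\beta_y$ is independent of $\beta_{\prec y}$. Under this conditioning,
$$I(Y_j;\beta_y\mid\beta_{\prec y})=I(Y_j,\beta_{\prec y};\beta_y)\ge I(Y_j,Y_{j-1};\beta_y)=I(Y_j;\beta_y\mid Y_{j-1}).$$
The event $\pi_y=j$ has probability $1/t$. So (4) gives $c_y((j+\theta)/t)\ge\mathbb E\kappa_j/t$, and therefore
$$\int_0^1c_y(\tau)\,d\tau\ge\frac1{t^2}\int_0^1\eta(\theta)\,d\theta.\tag{7}$$

To bound $\eta=\eta(\theta)$, put
$$\xi_j=\sqrt{P_j^1(Y_{j-1},Y_j)/P_j^0(Y_{j-1},Y_j)}-1 .$$
Conditionally on $\omega,Y_0,\dots,Y_{j-1}$, the mean of $\xi_j$ is $-\kappa_j$, and its second moment is at most $2\kappa_j$.

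**Case (i).** The answer is at most $\Delta$ with probability at least $9/10$ when $z=0$. By (5), this probability is at most $1/10$ when $z$ is all ones. So the two laws of $(\omega,Y_0,\dots,Y_{t-1})$ have total variation distance at least $4/5$. Equivalently,
$$\mathbb E\min\Big\{1,\prod_j(1+\xi_j)^2\Big\}\le\frac15 .$$

Consider the three events
$$\sum_j\xi_j^2\le\frac1{10},\qquad\sum_j\kappa_j\le\frac1{10},\qquad\Big|\sum_j(\xi_j+\kappa_j)\Big|\le\frac1{10}.$$
By Markov's inequality, the first two fail with probability at most $20\eta$ and $10\eta$. The third sum is a sum of martingale differences with variance at most $2\eta$, so that event fails with probability at most $200\eta$.

When all three hold, every $\xi_j\ge-1/2$, so $\ln(1+\xi_j)\ge\xi_j-\xi_j^2$. The product is then at least $e^{-0.6}>1/2$. Hence $(1-230\eta)/2\le1/5$, which gives $\eta\ge1/400$. With (7), this proves (6) for $p=2$.

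**Case (ii).** Take an outcome under $z=0$ whose answer is at most $\Delta$. Let $G=\{j:P_j^1(Y_{j-1},Y_j)>0\}$. Given $\omega$, the same states and the same answer have positive probability when $z$ is the indicator vector of $G$. In that stream $f_y=|G|g_y$.

The hypothesis therefore forces $|G|g_y\le2\Delta$ almost surely, and (5) gives $|G|\le t/2$. For $j\notin G$ we have $\xi_j=-1$. Thus
$$2\eta\ge\mathbb E\sum_j\xi_j^2\ge\frac9{10}\cdot\frac t2 .$$
With (7), this proves (6) for $p=1$. □

#### 6.4.2 The cost of not knowing the profile

**Theorem 4.** *Let $m\ge320$ and $N\ge m^4$, and let the universe have at least $m$ items. Suppose an algorithm has error at most $9\Delta$ with probability at least $9/10$ whenever $\Psi_1(f,f_x,\Delta)\le m$. Then $S=\Omega(m\log m\log^2N)$.*

*Proof.* Put $n=\lfloor m/160\rfloor$ and $L=\lfloor\frac14\log N\rfloor$. For $1\le r\le n$, put $b_r=\lfloor n/r\rfloor\ge n/(2r)$.

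The stream has phases $i=L-1,\dots,0$, in this order. In phase $i$, item $r$ has $b_r$ slots. Each of these slots consists of $2^L$ cells of length $2^ib_r$. One cell, chosen uniformly and independently, is filled with $r$, and the others with $\bot$. The total length is at most $2^{2L}\cdot2n^2\le N$.

By appending copies of $\bot$, we can make the window start at any cell boundary. Suppose it starts inside a slot of item $r$ in phase $i$. Put $a=2^ib_r$ and $F=2^{i+1}b_r^2$. Every item $r'$ has $f_{r'}\le2^{i+1}b_{r'}^2$. Counting $\bot$ as well,
$$\sum_y\min(f_y,F)\le(r+1)F+2^{i+1}n^2/r\le8na .$$
For $\Delta=a/20$, it follows that $\Psi_1(f,f_r,\Delta)\le160n\le m$.

With probability at least $9/10$, the error for $r$ is therefore below $a/2$. Now $f_r$ equals a known number, plus $a$ if the filled cell of this slot is still in the window. So one query compares the index of that cell with any chosen threshold. In particular, given the leading bits of the index, one query recovers the next bit with probability at least $9/10$.

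There are $L\sum_rb_r$ slots, each with $L$ independent bits. The chain rule and Fano's inequality give
$$S\ge(1-H_2(1/10))\,L^2\sum_rb_r=\Omega(m\log m\log^2N).\qquad\square$$

Since $\Psi_2\le\Psi_1$, this bound covers the harmonic sketch with $\lambda_0=1$ and $k=3$ for both values of $p$. It also covers the deterministic variant. With $O(\log N)$-bit words, all three use optimal memory for their guarantees in this range, up to a constant factor.

## 7 PERFORMANCE COMPARISON

This section compares proved guarantees. No experiments were run, and the constants have not been optimized.

**Example 1.** A window of $N$ items contains one item of frequency $N^{3/4}$, and all its other items are distinct. The goal is error $\Delta=N^{1/4}$ on the frequent item.

Grant that an $\ell_s$ method achieves error $\epsilon\|f\|_s$ with $\epsilon^{-s}$ words. It then needs $\|f\|_s^s/\Delta^s=\Theta(N^{s/2}+N^{1-s/4})$ words. In contrast, $\Psi_2(f,\infty,\Delta)\le2\sqrt N$.

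**Table 2: Memory for Example 1, ignoring logarithmic factors**

| Guarantee | Memory |
|---|---|
| Sliding CM sketch [1], even without its jet lag | $N^{3/4}$ |
| $\ell_1$ error [6, 7] | $N^{3/4}$ |
| $\ell_2$ error | $N$ |
| best $\ell_s$ error, at $s=4/3$ | $N^{2/3}$ |
| **Tick sketch (Theorem 1)** | $N^{1/2}$ |
| lower bound (Theorem 3) | $N^{1/2}$ |

**Example 2.** Let the item of rank $r$ have frequency $\Theta(Nr^{-\alpha})$ for a fixed $\alpha>1$. The deterministic summaries of [6, 7] guarantee error $O(N/m)$ with $O(m)$ words. With a factor $O(\log m\log N)$ more memory, Theorem 2 guarantees error $O(Nr^{1-\alpha}/m)$ for this item. This is smaller by a factor of order $r^{\alpha-1}$.

## 8 CONCLUSION

Driving each bucket's clock by its own counter removes the jet lag of the Sliding sketch and makes the error depend on the whole frequency profile. Under the conditions of Theorem 3, the resulting costs are tight up to the word size. An item lighter than the target error costs $(f_y/\Delta)^2$, or $f_y/\Delta$ if under-estimation is forbidden. A heavier item costs $\min(f_y,F)/\Delta$, where $F$ bounds the queried frequency. Closing the word-size gap for each profile and obtaining practical constants remain open.
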